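\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{prp}{Proposition}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{zam}{Remark}
\newtheorem{example}{Example}
\newcommand{\rav}{\triangleq}
\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{\bf\large SHARP WEIGHTS FOR THE STABILITY OF EQUILIBRIA\\
OF AUTONOMOUS SYSTEMS UNDER INTEGRALLY SMALL CONTROLS\\
ON AN INFINITE INTERVAL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khlopin's derivation of transversality conditions at infinity uses the fact that a Lyapunov
stable solution remains stable under controls $v$ for which $\int_0^\infty w(t)|v(t)|\,dt$ is
small, if the weight $w$ grows fast enough. We determine which nondecreasing weights have this
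property for all stable equilibria of autonomous analytic systems. In the plane the condition is
$\liminf w(t)/t>0$. In every dimension from three on it is $\liminf t^{-1}\ln w(t)>0$. The
exponential lower bound comes from one explicit homogeneous cubic system in $\R^3$. In $\R^4$
it also holds for a polynomial system whose only equilibrium is nondegenerate.

For a single planar analytic system we describe all admissible weights in terms of the
multiplicities of its curves of equilibria, assuming that the field obtained by cancelling
common factors has no limit cycles near the equilibrium. As applications, we obtain the optimal
growth in time of the Lipschitz constant of a Lyapunov function, and a discounted control
problem in which Khlopin's stability condition on a component of the adjoint variable holds
only with weights of at least exponential growth.
\end{abstract}

\section*{Introduction}

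In \cite{kh11} the necessity of transversality conditions at infinity is obtained in two steps.
One step shows that it suffices for the adjoint variable to be stable under changes of the
control that are small in a weighted integral sense. The other
\cite[Propositions 4, 5]{kh11} is a general result on differential equations: for a suitable
weight, this kind of stability follows from Lyapunov stability. The weight constructed there
contains the Gronwall factor $e^{Lt}$, where $L$ is a Lipschitz constant of the system. The same
device is used in \cite{kh13}. We ask how far this factor can be lowered.

For nonautonomous systems it cannot be lowered at all, for a simple reason (Remark~\ref{nonaut}).
We therefore take the most favourable case, an equilibrium of an autonomous system that is
stable in all variables. If the system is linear, or the stability is asymptotic, no weight is
needed. Stability with a constant weight is the integral stability of Vrko\v{c} \cite{vr}, see
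also \cite{cy}. It is known not to follow from Lyapunov stability, because a stable equilibrium
may have no continuous time-independent Lyapunov function \cite{as,br}. This excludes bounded
weights. To our knowledge, the growth actually required for polynomial or analytic systems has
not been determined.

We show that the answer changes between dimensions two and three. For every analytic system in
the plane the weight $1+t$ suffices, and this is sharp (Theorem~\ref{plane}). In contrast,
consider the system
\[
 \dot y_j=y_j\big(200\,y_{j-1}^2-203\,y_{j+1}^2-y_1y_2-y_2y_3-y_3y_1\big),\qquad j\in\mathbf Z/3\mathbf Z .
\]
No solution of it ever exceeds its initial norm by more than two per cent. Yet for every
subexponential weight, a control of arbitrarily small weighted norm produces an unbounded
solution that starts at the origin. Thus, in dimension three and higher, the rate $L$ can be
replaced by any positive number, but exponential growth cannot be avoided (Theorem~\ref{space}).

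These results concern the second step of \cite{kh11}. The transversality conditions themselves
need only the existence of some weight and are not affected.

\section{Definitions and notation}

Put $\T\rav[0,\infty)$, and let $|\cdot|$ be the Euclidean norm. A \emph{weight} is a continuous
nondecreasing function $w:\T\to[1,\infty)$. A \emph{control} is a locally integrable function
$v:\T\to\R^m$, and its \emph{cost} is
\[
 \LL_w[v]\rav\int_\T w(t)|v(t)|\,dt .
\]
All lower limits are taken as $t\to\infty$. The following is assumed throughout.

\smallskip
Condition $\bf(a)$: the vector field $a$ is of class $C^1$ in a neighbourhood of $0\in\R^m$,
and $a(0)=0$.
\smallskip

We consider the system
\begin{equation}\label{sys}
 \dot y=a(y)+v(t),\qquad t\in\T .
\end{equation}
Its solutions for $v=0$ are called \emph{free}. A field is called \emph{stable} if the origin is
a Lyapunov stable equilibrium of it. The field $a$ is called \emph{$w$-stable} if for every
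$\eps>0$ there is $\delta>0$ such that every solution of \eqref{sys} with
$|y(0)|+\LL_w[v]<\delta$ satisfies $|y(t)|<\eps$ for all $t\in\T$.

In the notation of \cite{kh11}, the reference control is $u^0=0$ and the weight function is
$w(t)|u|$. For system \eqref{sys} the construction of \cite[Proposition 4]{kh11} gives
$w(t)=1+e^{Lt}$. Controls in \cite{kh11} take values in compact sets and eventually coincide
with $u^0$. The destabilizing controls below are uniformly small and can be switched off once
the solution has left a given ball, so the lower bounds hold in that setting too.

\begin{zam}\label{nonaut}
Let $L>0$ and $\liminf w(t)e^{-Lt}=0$. Put $T_0=0$, choose $t_n>T_{n-1}+1$ so that
$\eta_n\rav e^{-L(t_n-T_{n-1})}$ satisfies $w(t_n)\eta_n<1/n$, and put $T_n=2t_n-T_{n-1}$. Let
$b=-L$ on $[T_{n-1},t_n)$ and $b=L$ on $[t_n,T_n)$. Free solutions of the scalar equation
$\dot y=b(t)y+v$ satisfy $|y(t)|\le|y(0)|$. The control equal to $\eta_n$ on $[t_n-1,t_n]$ and
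to zero elsewhere costs less than $1/n$, and it takes $y(0)=0$ to $y(T_n)=(1-e^{-L})/L$. So the
factor $e^{Lt}$ is sharp for nonautonomous systems.
\end{zam}

\section{Exponential weights}

We begin with the upper bound. Its proof is a standard shadowing argument, of the kind behind
the reduction principle \cite{pl} and the results of \cite{bh}, and is included for completeness.

\begin{prp}\label{upper}
If $a$ is stable and $\liminf t^{-1}\ln w(t)>0$, then $a$ is $w$-stable.
\end{prp}

\begin{proof}
Write $a(y)=By+N(y)$ with $B=a'(0)$. Choose $\alpha>0$ so that $e^{\alpha t}/w(t)$ is bounded and
$B+\alpha I$ has no eigenvalues on the imaginary axis. The Green function $G$ for bounded
solutions of $\dot\zeta=(B+\alpha I)\zeta+f$ satisfies $\|G(t)\|\le Ke^{-\sigma|t|}$ with some
$K,\sigma>0$. Composing $N$ with the projection onto a small ball, we may assume that $N$ is
globally Lipschitz with constant $\sigma/(4K)$. Neither kind of stability is changed by this.

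Let $y$ solve \eqref{sys} with $\LL_w[v]<\infty$. The right-hand side of the equation
\[
 \zeta(t)=\int_\T G(t-s)\,e^{\alpha s}\Big[N\big(y(s)+e^{-\alpha s}\zeta(s)\big)-N(y(s))-v(s)\Big]ds
\]
is a contraction with constant $1/2$ on the bounded continuous functions on $\T$. Its fixed point
satisfies $\sup|\zeta|\le 2K\int_\T e^{\alpha s}|v|\,ds\le C\LL_w[v]$. Differentiation shows
that $y+e^{-\alpha t}\zeta$ is a free solution. Hence $y$ stays within $C\LL_w[v]$ of a free
solution that starts within $|y(0)|+C\LL_w[v]$ of the origin.
\end{proof}

All our lower bounds use the following way of getting past an equilibrium.

\begin{prp}\label{jump}
Let a free solution $y$ be defined for $t\ge t_0$ and tend to a point $q$ near which $a$ is of
class $C^1$. Suppose that $\liminf w(t)|y(t)-q|=0$. Then for every $\eta>0$ there are $T>t_0+1$
and $\varrho>0$ with the following property. If $|q'-q|<\varrho$, then some control on $[T-1,T]$
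with $w|v|\le\eta$ steers \eqref{sys} from $y(T-1)$ to $q'$.
\end{prp}

\begin{proof}
Let $L$ be a Lipschitz constant of $a$ in a ball around $q$. Put $\Delta\rav q'-y(T)$ and
$\tilde y(t)\rav y(t)+(t-T+1)\Delta$ on $[T-1,T]$. For large $T$ and small $\varrho$ both curves
lie in that ball. The curve $\tilde y$ solves \eqref{sys} with $v=\Delta+a(y)-a(\tilde y)$, and
\[
 w(t)|v(t)|\le(1+L)\,w(T)\big(|y(T)-q|+\varrho\big).
\]
Choose first $T$ and then $\varrho$.
\end{proof}

\subsubsection*{A cubic system}

Put $\kappa\rav1/200$ and $\mu\rav3\kappa$. With indices taken modulo $3$, define a field on $\R^3$ by
\begin{equation}\label{cubic}
 a_j(y)\rav y_j\Big(y_{j-1}^2-(1+\mu)y_{j+1}^2-\kappa(y_1y_2+y_2y_3+y_3y_1)\Big).
\end{equation}
Up to the scale of time, this is the system from the Introduction. The coordinate axes consist
of equilibria, and the orbits in the coordinate planes lead from the $j$th axis to the $(j+1)$th.
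Such an orbit ends slightly farther from the origin if $y_jy_{j+1}<0$, and ends closer, by a
larger margin, if $y_jy_{j+1}>0$. A free solution stays in one octant, and every octant has a
face of the second kind. A controlled solution can change octant near an axis and so use only
faces of the first kind.

\begin{prp}\label{stable}
Every free solution of the field \eqref{cubic} satisfies $|y(t)|\le e^{\mu}|y(0)|$ on $\T$.
\end{prp}

\begin{proof}
Let $y$ be a nonzero solution on $[0,T]$. Each coordinate either keeps its sign or vanishes
identically; in the latter case we assign it the sign $+1$. Let $s_j$ be the product of the signs
of $y_j$ and $y_{j+1}$. Since $s_1s_2s_3=1$, some $s_j$ equals $1$. By cyclic symmetry we may
assume that $s_3=1$.

Put $r\rav|y|$, $\xi_j\rav|y_j|/r$ and $\Sigma\rav\sum_j\xi_j^2\xi_{j+1}^2$. Let a prime denote
the derivative in the time $\tau$ given by $d\tau=r^2dt$. Then
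\begin{gather}
 (\ln r)'=-\mu\Sigma-\kappa\sum_j s_j\xi_j\xi_{j+1},\label{rad}\\
 \xi_j'=\xi_j(\xi_{j-1}^2-\xi_{j+1}^2)+\mu\,\xi_j(\Sigma-\xi_{j+1}^2).\label{ang}
\end{gather}
Integrating over the interval that corresponds to $[0,T]$, define
\[
 N_j\rav\int\xi_j\xi_{j+1}\,d\tau,\qquad P_j\rav\int\xi_j^2\xi_{j+1}^2\,d\tau,\qquad
 P\rav\tfrac13(P_1+P_2+P_3).
\]
By \eqref{rad},
\begin{equation}\label{goal}
 \ln\frac{r(T)}{r(0)}\le\kappa\,(N_1+N_2-N_3-9P).
\end{equation}

We first bound $N_3$ from below. By \eqref{ang},
\[
 \tfrac12(\xi_j^2)'=\xi_{j-1}^2\xi_j^2-\xi_j^2\xi_{j+1}^2+\mu\,(\xi_j^2\Sigma-\xi_j^2\xi_{j+1}^2).
\]
Both terms in the last bracket lie in $[0,\Sigma]$. Hence $|P_{j-1}-P_j|\le\frac12+3\mu P$ for
all $j$. Together with $\xi_3\xi_1\le\frac12$, this gives
\begin{equation}\label{low}
 P_3\ge(1-2\mu)P-\tfrac13,\qquad N_3\ge2P_3\ge(2-4\mu)P-\tfrac23 .
\end{equation}

To bound $N_1$ from above, consider $H\rav\xi_1^3\xi_2-\xi_1\xi_2^3$, for which $|H|\le\frac14$.
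The first term of \eqref{ang} contributes to $H'$ the quantity
\[
 \xi_1\xi_2\big(\xi_1^4+\xi_2^4-6\xi_1^2\xi_2^2+2\xi_3^2(\xi_1^2+\xi_2^2)\big)
 =\xi_1\xi_2\big(1-\xi_3^4-8\xi_1^2\xi_2^2\big).
\]
Since $|\Sigma-\xi_{j+1}^2|\le1$, the second term contributes at most
$4\mu(\xi_1^3\xi_2+\xi_1\xi_2^3)\le4\mu\xi_1\xi_2$ in absolute value. Also
$8\xi_1^3\xi_2^3\le4\xi_1^2\xi_2^2$ and
$\xi_1\xi_2\xi_3^4\le\frac12(\xi_2^2\xi_3^2+\xi_3^2\xi_1^2)$. Integrating, and using the cyclic
symmetry of \eqref{ang}, we get
\[
 (1-4\mu)N_j\le\tfrac12+4P_j+\tfrac12(3P-P_j)\qquad\text{for all }j .
\]
Add these inequalities for $j=1,2$ and use \eqref{low}:
\[
 (1-4\mu)(N_1+N_2)\le1+\tfrac{27}2P-\tfrac72P_3\le\tfrac{13}6+(10+7\mu)P .
\]
For $\mu=0.015$ we thus have $N_1+N_2\le2.31+10.75P$ and $N_3\ge1.94P-0.67$. The right-hand
side of \eqref{goal} is therefore at most $3\kappa=\mu$. In particular, the solution extends to
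all of $\T$.
\end{proof}

\begin{prp}\label{unstable}
Let $a$ be the field \eqref{cubic}, let $\liminf t^{-1}\ln w(t)=0$, and let $\delta>0$. There is a
control with $\LL_w[v]<\delta$ and $\sup w|v|<\delta$ for which the solution of \eqref{sys} with
$y(0)=0$ is unbounded.
\end{prp}

\begin{proof}
Let $e_j$ be the coordinate vectors. For $\rho>0$, $n=0,1,\dots$ and $\theta\in[0,\pi/2]$ put
\begin{gather*}
 R(\theta)\rav\exp\int_0^\theta\kappa\,\frac{1-3\sin\vartheta\cos\vartheta}{1+\mu\sin^2\vartheta}\,d\vartheta,
 \qquad R_*\rav R(\pi/2),\\
 \gamma_n(\theta)\rav\rho\,(-R_*)^nR(\theta)\,(\cos\theta\,e_n-\sin\theta\,e_{n+1}).
\end{gather*}
Then $\gamma_n(\pi/2)=\gamma_{n+1}(0)$. Moreover,
\[
 \ln R_*=\frac{\kappa\pi}{2\sqrt{1+\mu}}-\frac12\ln(1+\mu)
 \ge\frac\kappa2\Big(\frac{\pi}{\sqrt{1+\mu}}-3\Big)>0,
\]
so $|\gamma_n(0)|\to\infty$. By \eqref{rad} and \eqref{ang} with $s_n=-1$ and $\xi_{n+2}=0$, the
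curve $\gamma_n(\theta(t))$ is a free solution whenever
\begin{equation}\label{theta}
 \dot\theta=|\gamma_n(\theta)|^2(1+\mu\sin^2\theta)\sin\theta\cos\theta .
\end{equation}
Hence a free solution through an interior point of the arc $\gamma_n$ tends to $\gamma_{n+1}(0)$
exponentially fast. Since $\liminf w(t)e^{-ct}=0$ for every $c>0$, Proposition~\ref{jump} applies
to this solution.

Apply Proposition~\ref{jump} first to $y\equiv0$ with $\eta=\delta/4$. If $\rho$ is small enough,
it steers the system to an interior point of $\gamma_0$. Suppose that an interior point of
$\gamma_n$ has been reached. Let the system move freely, and then use Proposition~\ref{jump} with
$\eta=2^{-n-3}\delta$ to reach an interior point of $\gamma_{n+1}$ within distance $1$ of
$\gamma_{n+1}(0)$. Each step lasts longer than one unit of time, so the control is defined on all
of $\T$. Its cost is at most $\delta/2$, and the solution is unbounded.
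\end{proof}

\subsubsection*{A nondegenerate equilibrium}

The lines of equilibria can be removed at the price of one more dimension. Identify $\R^4$ with
$\mathbf C^2$ and consider the Hopf map
\[
 \Pi(z)\rav\big(2\operatorname{Re}z_1\bar z_2,\ 2\operatorname{Im}z_1\bar z_2,\ |z_1|^2-|z_2|^2\big).
\]
It satisfies $|\Pi(z)|=|z|^2$, $\Pi(e^{it}z)=\Pi(z)$ and $\Pi'(z)\Pi'(z)^{\top}=4|z|^2I$. With $a$
from \eqref{cubic}, put
\begin{equation}\label{hopf}
 \hat a(z)\rav\tfrac14\,\Pi'(z)^{\top}a(\Pi(z)),\qquad \tilde a(z)\rav iz+\hat a(z).
\end{equation}
The field $\hat a$ is a homogeneous polynomial of degree $7$, so $\tilde a'(0)$ is invertible.
Since $\Pi'(z)(iz)=0$, the vectors $iz$ and $\hat a(z)$ are orthogonal. Hence $\tilde a$ vanishes
only at the origin.

We have $\hat a(e^{it}z)=e^{it}\hat a(z)$. The substitution $z=e^{it}\zeta$ therefore turns
$\dot z=\tilde a(z)+v$ into $\dot\zeta=\hat a(\zeta)+e^{-it}v$. It preserves norms and costs, so it
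is enough to study $\hat a$. If $\zeta$ is a free solution of $\hat a$, then $y=\Pi(\zeta)$ solves
$\dot y=|y|\,a(y)$. By Proposition~\ref{stable}, $|\zeta(t)|^2\le e^\mu|\zeta(0)|^2$, so $\hat a$ is stable.

Lift the arcs $\gamma_n$ one after another by solving
\[
 \frac{d\hat\gamma_n}{d\theta}=\frac{\Pi'(\hat\gamma_n)^{\top}}{4|\hat\gamma_n|^2}\,\frac{d\gamma_n}{d\theta},
 \qquad \hat\gamma_0(0)\in\Pi^{-1}(\gamma_0(0)),\qquad \hat\gamma_{n+1}(0)=\hat\gamma_n(\pi/2).
\]
Then $\Pi(\hat\gamma_n)=\gamma_n$, so each lift exists and is smooth on all of $[0,\pi/2]$. The curve
$\hat\gamma_n(\theta(t))$ is a free solution of $\hat a$ when $\theta$ obeys \eqref{theta} with the
extra factor $|\gamma_n(\theta)|$. The convergence to the end of each arc is again exponential.
The proof of Proposition~\ref{unstable} now applies to the arcs $\hat\gamma_n$, and its conclusion
holds for $\hat a$ and $\tilde a$.

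In higher dimensions, append equations $\dot y_j=0$ to \eqref{cubic} and equations $\dot y_j=-y_j$
to $\tilde a$. Together with Proposition~\ref{upper}, this proves the following.

\begin{teo}\label{space}
Let $m\ge3$. For a weight $w$ the following statements are equivalent:

1) $\liminf t^{-1}\ln w(t)>0$;

2) every stable $C^1$ field in $\R^m$ is $w$-stable;

3) every stable homogeneous cubic field in $\R^m$ is $w$-stable.

\noindent If $m\ge4$, they are also equivalent to:

4) every stable polynomial field in $\R^m$ that vanishes only at the origin and has an invertible
derivative there is $w$-stable.

\noindent In each of 3) and 4), a single field is a counterexample for all weights that violate 1).
\end{teo}

The field \eqref{cubic} is a modification of the cyclic systems of May and Leonard \cite{ml} and of
Guckenheimer and Holmes \cite{gh}. The term $y_1y_2+y_2y_3+y_3y_1$ destroys the reflection symmetries
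of the latter but keeps the coordinate planes invariant. That a vanishing forcing can carry a
solution along a chain of equilibria is known from the theory of asymptotically autonomous systems
\cite{th,bh}. What Theorem~\ref{space} requires in addition is a chain, with exponential approach to
every link, that leads from arbitrarily near a \emph{stable} equilibrium to infinity. We do not know
which weights suffice for isolated equilibria of analytic fields in $\R^3$.

\section{Analytic systems in the plane}

In this section we assume

\smallskip
Condition $\bf(an)$: $m=2$, and $a$ is real analytic near the origin and not identically zero.
\smallskip

The ring of real analytic germs has unique factorization. So we can write
\[
 a=hY,\qquad h=h_1^{k_1}\cdots h_l^{k_l},\qquad l\ge0,
\]
where the $h_j$ are pairwise non-associated irreducible germs and the two components of the field
$Y$ have no common factor.

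Call a positive integer $k$ \emph{removable} for $w$ if $k$ is even and
$\liminf w(t)\,t^{-1/(k-1)}=0$. Let $e$ be the product of those $h_j^{k_j}$ for which $k_j$ is
removable, and put
\[
 \hat h\rav h/e,\qquad a_w\rav a/e=\hat hY .
\]
We have $e\ge0$, and $e$ is determined up to a positive analytic factor. We shall compare the
$w$-stability of $a$ with the ordinary stability of $a_w$. If $a_w(0)\ne0$, then $a_w$ is not stable.

We need the standard local structure of plane analytic curves. Coprime germs have no common zeros
in a punctured neighbourhood of the origin, and each half-branch of a curve has a Puiseux
parametrization. Along such a half-branch an analytic function vanishes either identically or
nowhere near the origin. Hence there is $r_0>0$ such that the following holds in the punctured
disc $0<|y|\le r_0$.
\begin{itemize}
\item The field $Y$ has no zeros.
\item The zeros of $h$ form finitely many disjoint analytic arcs, called \emph{branches}. Along
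each branch $|y|$ increases strictly from $0$ to $r_0$. Exactly one $h_j$ vanishes on it, and
$\nabla h_j\ne0$ there.
\item On each branch $Y$ is either everywhere tangent (an \emph{invariant} branch) or nowhere
tangent (a \emph{transversal} branch).
\end{itemize}

One part of the result uses

\smallskip
Condition $\bf(lc)$: some neighbourhood of the origin contains no limit cycle of $Y$.
\smallskip

When it is assumed, we take the disc inside this neighbourhood. The nonaccumulation theorem of
\'Ecalle \cite{ec} and Ilyashenko \cite{il} states that $\bf(lc)$ holds for every planar analytic
field. In view of the questions raised in \cite{ye}, we keep it as an explicit hypothesis. The
result on the weight $1+t$ does not use it.

\begin{prp}\label{nec}
Assume $\bf(an)$. If $a$ is $w$-stable, then $a_w$ is stable.
\end{prp}

\begin{proof}
Suppose that $a_w$ is not stable. Then for some $\eps>0$ there are solutions $\gamma$ of
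$d\gamma/ds=a_w(\gamma)$, $s\in[0,S]$, that start arbitrarily close to the origin, stay in
$0<|y|<r_0$, and have $|\gamma(S)|>\eps$. (If $a_w(0)\ne0$, take pieces of the orbit that leaves the
origin.) Changing $\gamma(0)$ and $S$ slightly, we may assume that $h\ne0$ at both ends. Then $\gamma$
meets no invariant branch. So $e\circ\gamma$ has finitely many zeros $s_1<\dots<s_M$, and the order of
each is removable.

The curve $\gamma(s(t))$ is a free solution of $a$ when $\dot s=e(\gamma(s))$. If $s$ starts at a
point where $e\circ\gamma>0$, it increases towards the next zero $s_i$. If $k$ is the order of this
zero, then $\dot s\ge c(s_i-s)^k$, and so $s_i-s(t)=O(t^{-1/(k-1)})$. Since $k$ is removable,
Proposition~\ref{jump} takes the system to a point $\gamma(s)$ with $s$ slightly greater than $s_i$,
at arbitrarily small cost. After $M$ such steps the free motion reaches $\gamma(S)$. Hence $a$ is not
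$w$-stable.
\end{proof}

The converse rests on the following estimate for the cost of reaching a multiple zero.

\begin{prp}\label{wall}
Let $k\ge2$, $\nu\rav1/(k-1)$ and $c,C>0$. Let $d\ge0$ be absolutely continuous on
$[t',t'']\subset\T$, with $d(t')\ge c$, $d(t'')=0$ and $\dot d\ge-Cd^k-C|v|$. Then
\[
 \int_{t'}^{t''}(1+t)^\nu|v|\,dt\ge\phi_0/C,\qquad\text{where }\phi_0\rav\min\{c,(\nu/C)^\nu\}.
\]
\end{prp}

\begin{proof}
The function $\phi\rav(1+t)^\nu d$ satisfies
\[
 \dot\phi\ge\frac{\phi}{1+t}\big(\nu-C\phi^{k-1}\big)-C(1+t)^\nu|v| .
\]
After the last moment at which $\phi=\phi_0$, the first term on the right is nonnegative.
Integrate from that moment to $t''$.
\end{proof}

\begin{prp}\label{suf}
Assume $\bf(an)$, and assume that either $\liminf w(t)/t>0$ or $\bf(lc)$ holds. If $a_w$ is stable,
then $a$ is $w$-stable.
\end{prp}

\begin{proof}
Suppose not. Then there are $\eps\in(0,r_0)$, controls $v_n$ and solutions $y_n$ of \eqref{sys} such
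that $y_n(0)\to0$, $\LL_w[v_n]\to0$, and $|y_n|$ reaches $\eps$ for the first time at a moment $T_n$.
Choose $\delta\in(0,\eps/4)$ so that
\begin{equation}\label{delta}
 \text{forward orbits of $a_w$ that start in }|y|\le2\delta\text{ stay in }|y|\le\eps/2 .
\end{equation}
Let $t_n<T_n$ be the last moment at which $|y_n|=\delta$. Then $\delta\le|y_n|\le\eps$ on
$[t_n,T_n]$. Passing to a subsequence, we may assume that $y_n(t_n)\to p$.

\emph{Step 1: reduction to one orbit of $Y$.} Extend $Y$ from the disc to a smooth field with compact
support, and let $\Phi^s$ be its flow. Put
\[
 \Gamma(s)\rav\Phi^s(p),\qquad s_n(t)\rav\int_{t_n}^th(y_n(\tau))\,d\tau\quad\text{for }t\in[t_n,T_n].
\]
We pull the solution back along a flow, as in \cite[Proposition 4]{kh11}, but use the flow of $Y$ in
place of that of $a$. Since $\Phi^s$ preserves $Y$,
\[
 \frac{d}{dt}\,\Phi^{-s_n(t)}(y_n(t))=(\Phi^{-s_n(t)})'(y_n(t))\,v_n(t).
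\]
Hence for every $S>0$ there is $C_S$ such that, as long as $|s_n|\le S$ on $[t_n,t]$,
\begin{equation}\label{close}
 |y_n(t)-\Gamma(s_n(t))|\le C_S\big(|y_n(t_n)-p|+\LL_w[v_n]\big).
\end{equation}
The right-hand side tends to zero and does not depend on the elapsed time $t-t_n$.

Call $S_+>0$ a \emph{barrier} if $|\Gamma|<\eps$ on $[0,S_+]$ and, for every $S>0$ and all large $n$,
there is no $t\le T_n$ such that $s_n(t)=S_+$ and $s_n\ge-S$ on $[t_n,t]$.

It is enough to show that a barrier exists. Indeed, changing the signs of both $\hat h$ and $Y$
reverses $s$ and preserves $a$ and $a_w$. The same argument then gives a barrier $S_-<0$ on the other
side. For large $n$ the function $s_n$ stays in $(S_-,S_+)$ on $[t_n,T_n]$, and \eqref{close} gives
$|y_n(T_n)|<\eps$. This is a contradiction.

A number $S_+>0$ with $|\Gamma|<\eps$ on $[0,S_+]$ is a barrier in each of the following cases:

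\smallskip
(i) $|\Gamma(S_+)|<\delta$;\qquad (ii) $\hat h\le0$ in a neighbourhood of $\Gamma(S_+)$.
\smallskip

\noindent To see this, apply \eqref{close} at the first moment when $s_n=S_+$. In case (i) it
contradicts $|y_n|\ge\delta$. In case (ii) it shows that $\dot s_n=h(y_n)\le0$ just before that moment,
so the moment was not the first.

\emph{Step 2: $p$ lies on an invariant branch on which $\hat h=0$.} Then $\Gamma$ moves along this
branch. If it moves towards the origin, (i) applies with a small $S_+$. Otherwise choose $S'>0$ such
that $\Gamma([0,S'])$ lies on the branch and $\eps<|\Gamma(S')|<r_0$. Suppose that $\hat h(p')>0$ at a
point $p'$ very close to $p$. The arc $\{\Phi^s(p'):0\le s\le S'\}$ does not meet this branch, by
invariance. It meets no other branch, because it is close to $\Gamma([0,S'])$. So $\hat h>0$ on it, and
it is a piece of a forward orbit of $a_w$. This contradicts \eqref{delta}. Thus $\hat h\le0$ near $p$,
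and (ii) applies with a small $S_+$.

\emph{Step 3: all other positions of $p$.} Now $\hat h(\Gamma(s))\ne0$ for small $s>0$. If it is
negative, (ii) applies. If it is positive, let $(0,s^*)$ be the largest interval on which
$\hat h(\Gamma)>0$ and $\delta/2<|\Gamma|<\eps$. There $\Gamma$ traces an orbit of $a_w$ in the forward
direction, so $|\Gamma|\le\eps/2$ by \eqref{delta}. Step 4 will show that $s^*<\infty$.

If $|\Gamma(s^*)|=\delta/2$, then (i) applies. Otherwise $\Gamma(s^*)$ lies on a branch of some $h_j$
whose multiplicity $k=k_j$ is not removable. The branch is transversal, since $\hat h(\Gamma)>0$ just
before $s^*$. Put $S_+\rav s^*+\sigma$ with a small $\sigma\in(0,s^*)$.

If $k$ is odd, then $\hat h(\Gamma)$ changes sign at $s^*$, and (ii) applies.

If $k$ is even, then $w(t)\ge c_1(1+t)^{1/(k-1)}$ on $\T$ for some $c_1>0$. Choose the sign in
$d\rav\pm h_j$ so that $2c\rav d(\Gamma(s^*-\sigma))>0>d(\Gamma(S_+))$. In the disc we have
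$|\nabla d|\le C$ and $|\nabla d\cdot a|\le C|d|^k$. If $s_n$ reaches $S_+$ while staying above $-S$,
then by \eqref{close} the function $d(y_n)$ passes from a value at least $c$ to zero. By
Proposition~\ref{wall}, this bounds $\LL_w[v_n]$ from below by a positive constant, which is impossible
for large $n$. So $S_+$ is a barrier.

\emph{Step 4: $s^*$ is finite.} Suppose that $s^*=\infty$. By the Poincar\'e--Bendixson theorem, the
$\omega$-limit set of $\Gamma$ is a closed orbit $\mathcal C$ of $Y$ in the annulus
$\delta/2\le|y|\le\eps/2$. It surrounds a zero of $Y$, which can only be the origin. So for large $n$
the curve $y_n$ crosses a fixed thin collar of $\mathcal C$ from the inside to the outside. We show that
the cost of such a crossing is bounded away from zero.

Let $\bf(lc)$ hold. Then $\mathcal C$ is not an isolated closed orbit, and its return map, being
analytic, is the identity. Near $\mathcal C$ the field $Y$ therefore has a first integral $d$ with
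$d=0$ on $\mathcal C$ and $\nabla d\ne0$. We have $|\frac{d}{dt}d(y_n)|\le C|v_n|$, so crossing the collar
$|d|\le c$ costs at least $2c/C$.

Now let $\liminf w(t)/t>0$. Then no integer is removable, and $\hat h=h$. No invariant branch meets
$\mathcal C$, because the orbit along such a branch leaves the annulus. No transversal branch meets
$\mathcal C$, because $\Gamma$ would then cross it, whereas $h(\Gamma)>0$. So $\mathcal C$ is a periodic
orbit of $a$.

Let $d_0$ be the signed distance to $\mathcal C$, positive inside. Near $\mathcal C$ we have
$\nabla d_0\cdot a=b\,d_0$ with a smooth function $b$. Let $\chi$ be the time average of $b$ over the
periodic orbit. There is a smooth function $f$ near $\mathcal C$ with $\nabla f\cdot a=\chi-b$ on
$\mathcal C$. For $d\rav d_0\exp f$ we obtain
\[
 \nabla d\cdot a=\chi d+O(d^2).
\]
During the crossing, $d(y_n)$ passes from $c$ to $-c$, where $c>0$ is small and fixed. If $\chi=0$, the
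cost is bounded below by Proposition~\ref{wall} with $k=2$. If $\chi\ne0$, then $\nabla d\cdot a\ge0$ in
one of the half-collars $0\le d\le c$ and $-c\le d\le0$. There $\frac{d}{dt}d(y_n)\ge-C|v_n|$, so crossing
it costs at least $c/C$. In every case we contradict $\LL_w[v_n]\to0$.
\end{proof}

For the lower bound, take an even $k\ge2$ and the field
\begin{equation}\label{focus}
 a(y)=y_2^k\,(y_1-y_2,\ y_1+y_2).
\end{equation}
In polar coordinates $\dot\theta=y_2^k\ge0$ and $\dot r=r\dot\theta$. The line $y_2=0$ consists of
equilibria, so $\theta$ increases by at most $\pi$, and $|y(t)|\le e^\pi|y(0)|$. Thus $a$ is stable. Here
$Y$ is an unstable linear focus. If $k$ is removable, then $a_w=Y$, and $a$ is not $w$-stable by
Proposition~\ref{nec}. Finally, $k=2$ is removable exactly when $\liminf w(t)/t=0$, and otherwise no
integer is removable. Propositions~\ref{nec} and~\ref{suf} now give the following.

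\begin{teo}\label{plane}
Let $w$ be a weight.

1) Every stable analytic field in the plane is $w$-stable if and only if $\liminf w(t)/t>0$. The cubic
field \eqref{focus} with $k=2$ is a counterexample for all other weights.

2) Under conditions $\bf(an)$ and $\bf(lc)$, the field $a$ is $w$-stable if and only if $a_w$ is stable.
\end{teo}

\begin{cor}
Let $a$ be stable and satisfy $\bf(an)$ and $\bf(lc)$. Then either $a$ is $w$-stable for every weight,
or there is $\nu\in\{1,\frac13,\frac15,\dots\}$ such that $a$ is $w$-stable exactly when
$\liminf w(t)/t^\nu>0$. Each of these values of $\nu$ occurs.
\end{cor}

\begin{proof}
For even $n\ge0$, let $a^{(n)}$ be obtained from $a$ by cancelling the factors $h_j^{k_j}$ with even
$k_j\le n$. The removable integers form an initial segment of $2,4,\dots$, so $a_w$ is one of these
fields. If all of them are stable, every weight is admissible. Otherwise let $k\ge2$ be the least index
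for which $a^{(k)}$ is not stable. For $n\ge k$ the field $a^{(k)}$ is a nonnegative multiple of
$a^{(n)}$, so $a^{(n)}$ is not stable either. Hence $a_w$ is stable exactly when $k$ is not removable,
and $\nu=1/(k-1)$. The fields \eqref{focus} give all values of $\nu$.
\end{proof}

Perturbations of planar systems that decay as powers of $t$ are studied in \cite{su}, where the
limiting system is a Hamiltonian centre and the perturbation has a given asymptotic expansion.
Theorem~\ref{plane} concerns arbitrary small controls and allows any degeneracy of the analytic
limiting system.

\section{Lyapunov functions and the adjoint variable}

Let $D$ be a closed ball around the origin inside the domain of $a$. Call a continuous function
$V:\T\times D\to\R$ a \emph{Lyapunov function with Lipschitz bound $w$} if it does not increase along
free solutions in $D$, and
\[
 V(t,0)=0,\qquad \inf_{t\in\T,\ |y|\ge\eps}V(t,y)>0\ \ \text{for all }\eps>0,\qquad
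 |V(t,y)-V(t,y')|\le w(t)|y-y'| .
\]
The next proposition is the weighted form of Vrko\v{c}'s characterization of integral stability
\cite{vr}. The construction in its proof is the classical one of Okamura; see \cite{yo}.

\begin{prp}\label{lyap}
The field $a$ is $w$-stable if and only if it has a Lyapunov function with Lipschitz bound $w$ on some
ball $D$.
\end{prp}

\begin{proof}
Let $L$ and $M$ bound $\|a'\|$ and $|a|$ on $D$. Suppose that $V$ exists. Let $\eps$ be less than the
radius of $D$, and let a solution of \eqref{sys} first reach $|y|=\eps$ at time $T$. For close moments
$t<t'\le T$, comparison with the free solution through $(t,y(t))$ gives
\[
 V(t',y(t'))-V(t,y(t))\le w(t')\,e^{L(t'-t)}\int_t^{t'}|v|\,d\tau .
\]
Summing over finer and finer partitions, we get $V(T,y(T))\le w(0)|y(0)|+\LL_w[v]$. So the right-hand
side cannot be arbitrarily small, and $a$ is $w$-stable.

Conversely, let $a$ be $w$-stable. Put
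\[
 V(t,y)\rav\inf\Big\{|z(0)|+\int_0^tw\,|\dot z-a(z)|\,d\tau\Big\},
\]
where $z$ runs over absolutely continuous curves $[0,t]\to D$ with $z(t)=y$. Clearly $V(t,0)=0$ and
$V(0,y)=|y|$, and $V$ does not increase along free solutions. The positive lower bounds follow from
$w$-stability. For $t>0$, replace $z$ on $[t-\eta,t]$ by the segment from $z(t-\eta)$ to $y'$, and let
$\eta\to0$. This gives $V(t,y')\le V(t,y)+w(t)|y'-y|$.

It remains to check continuity in $t$. Let $t<t'$. Extending curves by a constant gives
$V(t',y)\le V(t,y)+Mw(t')(t'-t)$. On the other hand, a curve with $z(t')=y$ satisfies
$|z(t)-y|\le M(t'-t)+\int_t^{t'}|\dot z-a(z)|\,d\tau$. Restricting it to $[0,t]$ and using the Lipschitz
bound gives $V(t,y)\le V(t',y)+Mw(t)(t'-t)$.
\end{proof}

\begin{cor}
1) Every stable analytic field in the plane has a Lyapunov function with Lipschitz bound $1+t$. For the
field \eqref{focus} with $k=2$, every Lipschitz bound $w$ of a Lyapunov function satisfies
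$\liminf w(t)/t>0$.

2) For each $\alpha>0$, every stable $C^1$ field has a Lyapunov function with Lipschitz bound
$e^{\alpha t}$. For the field \eqref{cubic} and for the field $\tilde a$ in \eqref{hopf}, every Lipschitz
bound $w$ of a Lyapunov function satisfies $\liminf t^{-1}\ln w(t)>0$.
\end{cor}

The known asymptotically stable polynomial systems without polynomial or analytic Lyapunov functions
\cite{br,lf} still have smooth time-independent ones. The fields in part 2) have no Lyapunov function
with a subexponential Lipschitz bound, even if dependence on time is allowed.

We end by carrying the lower bound over to the adjoint variable.

\begin{example}
Let $\bar a$ be a smooth field with compact support that equals \eqref{cubic} for $|y|\le2$. With the
state $(y,z)\in\R^3\times\R$, consider the problem
\begin{gather*}
 \dot y=\bar a(y)+u,\qquad\dot z=2z,\qquad y(0)=0,\quad z(0)=0,\qquad|u|\le1,\\
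 -\int_\T e^{-t}\big(|u|^2+z|y|^2\big)\,dt\to\max .
\end{gather*}
The data are smooth, the dynamics is globally Lipschitz, and $z\equiv0$ on all admissible trajectories.
So conditions $\bf(u),(f),(g),(\partial)$ of \cite{kh11} hold, and $u^0=0$ is the only optimal control.
Let $\lambda\in[0,1]$ be the multiplier of the functional, and let $\psi=(\psi_y,\psi_z)$ be the adjoint
variable. The current value $p\rav e^t\psi_z$ satisfies
\[
 \dot p=-p+\lambda|y|^2 .
\]
By Proposition~\ref{stable}, for $u=u^0$ the component $p$ of every solution with $y(0)=0$ is Lyapunov
stable with respect to all initial data and $\lambda$.

Take $A(t)\rav e^t\operatorname{diag}(0,0,0,1)$. For this matrix and the weight function $w(t)|u|$,
condition $\bf(s'A)$ of \cite{kh11} requires the following of each multiplier $(\lambda^0,\psi^0)$ of
$u^0$: the quantity $\sup_\T|p-p^0|$ tends to zero as $(\lambda,\psi(0))\to(\lambda^0,\psi^0(0))$ and
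$\LL_w[u]\to0$. (A relaxed control acts on $y$ and $p$ through its mean, whose cost is no greater.)
\emph{This holds if and only if $\liminf t^{-1}\ln w(t)>0$.}

Indeed, $|p-p^0|\le|p(0)-p^0(0)|+\sup|y|^2$, so sufficiency follows from Proposition~\ref{upper}. For any
other weight take the multiplier $(\lambda^0,\psi^0)=(1,0)$, and keep $\lambda=1$ and $\psi(0)=0$. Use the
controls of Proposition~\ref{unstable} until $|y|$ reaches $1$. Put $M\rav1+\sup|\bar a|$. Then
$|y|\ge\frac12$ during the last $1/(2M)$ units of time, and $p\ge0$ throughout. Hence
$\sup|p-p^0|\ge\frac14\big(1-e^{-1/(2M)}\big)$, although the cost is arbitrarily small.
\end{example}

\end{document}
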